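# The Exact Phase Transition of Cardinality Constrained Structure Learning for Ising Models on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of a random $k$-regular graph on $p$ nodes from $n$ independent samples of the ferromagnetic Ising model with coupling $\beta$. Experiments show a sharp transition from failure to success as $n$ grows, but existing bounds locate it only up to large factors. For every sufficiently large fixed degree and every temperature, including the critical one, we find the whole transition curve. The best possible success probability is $e^{-\Lambda}+o(1)$ for an explicit $\Lambda(n,p,k,\beta)$, so the sample complexity is known up to a bounded number of samples. The curve is attained in polynomial time, without knowing $\beta$, by imposing the L0 constraints of all nodes jointly. Imposing them one node at a time costs a factor strictly larger than one, and asymptotically at least two for weak couplings.

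## 1 Introduction

Let $G$ be uniformly distributed over the simple $k$-regular graphs on $\{1,\dots,p\}$. The Ising model on $G$ with coupling $\beta>0$ is
$$P_G(z)=\frac1{Z_G}\exp\Big(\beta\sum_{uv\in G}z_uz_v\Big),\qquad z\in\{-1,1\}^p.$$
We observe independent samples $z^{(1)},\dots,z^{(n)}$ and wish to recover every edge. This ensemble is a standard benchmark for structure learning (Bento and Montanari 2009; Lokhov et al. 2018). When $(k-1)\tanh\beta>1$, even distant spins are correlated.

**Notation:** The parameters $k\ge3$ and $\beta$ are fixed, and $p\to\infty$ with $kp$ even. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Method 1: L1-based estimators.** These fit node $j$ with the logistic regression (LR) loss or the interaction screening (ISE) loss,
$$\frac1n\sum_i\log\Big(1+e^{-2z_j^{(i)}w^Tz_{-j}^{(i)}}\Big)\qquad\text{or}\qquad\frac1n\sum_ie^{-z_j^{(i)}w^Tz_{-j}^{(i)}},\tag{1}$$
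under an L1 penalty or constraint (Ravikumar et al. 2010; Vuffray et al. 2016; Wu et al. 2019). Here $z_{-j}$ omits coordinate $j$. Guarantees at all temperatures use a final thresholding step that depends on the smallest coupling.

**Method 2: L0-L2 constrained estimators.** Dedieu, Lázaro-Gredilla and George (2021) minimize (1) separately at each node, subject to
$$\|w\|_0\le k,\qquad\|w\|_2\le\lambda/\sqrt k.\tag{2}$$
They plot the probability of exact recovery against $n$, and observe an earlier and sharper transition than for Method 1. Their upper bounds do not say where the transition lies, how sharp it can be, or whether another estimator does better.

**What this paper is about:** We answer these three questions for the model above, in a range that includes all temperatures once $k$ is large. Section 2 defines the estimator. Section 3 states the optimal success curve and shows that Method 2 does not attain it. All proofs are in the appendix.

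## 2 A Jointly Cardinality Constrained Estimator

Let $\hat S_{uv}=\sum_iz_u^{(i)}z_v^{(i)}$. We use
$$\hat G\in\operatorname*{argmax}_{H\text{ simple and }k\text{-regular}}\ \sum_{uv\in H}\hat S_{uv}.\tag{3}$$
Every row of the adjacency matrix has L0 norm $k$, and symmetry couples the rows. A false edge must therefore displace a true edge at both of its endpoints.

**Solving the constrained problem:** Problem (3) is a maximum-weight $k$-factor problem. It reduces to weighted perfect matching and is solvable exactly in polynomial time (Tutte 1954; Edmonds 1965). To break ties, we add to each $\hat S_{uv}$ an independent uniform element of $p^{-4}\{1,\dots,p\}$. This changes any objective value by less than one.

The estimator is an analogue of the spanning tree of Chow and Liu (1968), and such factors have been used to build similarity graphs (Jebara et al. 2009). Our contribution is its statistical analysis.

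### 2.1 Selecting the Degree

If $k$ is unknown, take $m$ additional samples. Solve (3) on the original samples for each degree $j\le m$ with $jp$ even. Let $T_j$ be the average of $z_uz_v$ over the edges of that solution and the additional samples. Keep the solution that maximizes $T_j-m^{-1/4}/j$.

**Proposition 1.** *Let $m\le\log p$ tend to infinity arbitrarily slowly. This procedure recovers $G$ with probability at least $\mathbb P(\hat G=G)-o(1)$.*

## 3 Statistical Properties

**Notations:** Put $t=\tanh\beta$ and $g(a)=\operatorname{artanh}(t\tanh a)$. Let $h$ be the largest solution of $h=(k-1)g(h)$, so that $h=0$ exactly when $(k-1)t\le1$. Define
$$D=\frac{\sinh\beta}{e^\beta\cosh2h+e^{-\beta}},\qquad B=1-2D^2,\qquad J=-\log B,$$
$$\Lambda=\frac{k^2\cosh\beta}{8D}\cdot\frac{p^2B^{n+1/2}}{\sqrt{2\pi n}},\qquad n^*=\frac{2\log p-\frac12\log\log p}{J}.$$
Let $\mathrm{opt}(n,p)$ be the largest probability of recovering $G$ among all estimators. They may know $k$ and $\beta$ and use unlimited computation.

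### 3.1 Comparisons with Existing Work

| Estimator and paper | Samples for the present model | Type |
|---|---|---|
| L1 ISE (Vuffray et al. 2016) | $O(\max(k,\beta^{-2})k^3e^{6k\beta}\log p)$ | sufficient |
| L1-constrained LR (Wu et al. 2019) | $O(k^2\beta^{-2}e^{12k\beta}\log p)$ | sufficient |
| L0-L2 LR (Dedieu et al. 2021) | $O(k^2\beta^{-2}e^{8k\beta}\log p)$ | sufficient |
| Estimator (3), under (R) below | $n^*+O(1)$ | necessary and sufficient |

*Table 1: Sample sizes for a fixed success probability. The first three bounds also apply to more general models.*

Santhanam and Wainwright (2012) prove necessary and sufficient conditions of order $\log p$, with unmatched constants. Ye (2020) finds a sharp threshold for recovering two communities, rather than the graph, from Ising samples. We know of no earlier result giving even the leading constant for exact graph recovery in our ensemble.

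**Connection with planted matchings:** Cullina, Mittal and Kiyavash (2018) find the first-order threshold for matching independent pairs of correlated records. Our $J$ is their order-two cycle mutual information, evaluated at the law of an edge within one phase. The exponential tilt and the trace formula that we use for well-separated cycles come from their work.

Alternating cycles also govern planted subgraphs with independent edge observations (Bagaria et al. 2020; Gaudio et al. 2025). In our problem, adjacent edges share spins, nearby non-edges carry signal, the model can have long-range order, and the likelihood contains $Z_G$.

### 3.2 The Optimal Phase Transition

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$k\ge C_0,\qquad\text{or}\qquad\beta\le1/C_0,\qquad\text{or}\qquad k\ge4\text{ and }\beta\ge C_0.\tag{R}$$
*Then, for every sequence $n=n(p)\ge1$,*
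$$\mathbb P(\hat G=G)=e^{-\Lambda}+o(1)\qquad\text{and}\qquad\mathrm{opt}(n,p)=e^{-\Lambda}+o(1).$$
*Moreover, for all $k\ge3$ and $\beta>0$, $\mathrm{opt}(n,p)\to0$ whenever $n-n^*\to-\infty$.*

Substituting $n=n^*+x$ into $\Lambda$ gives the shape of the transition.

**Corollary 1.** *Assume (R). If $n-n^*\to x\in[-\infty,\infty]$, both probabilities converge to*
$$\exp\Big(-\frac{k^2\cosh\beta\,\sqrt{BJ}}{16\sqrt\pi\,D}\,e^{-Jx}\Big).$$

Raising the success probability from $1\%$ to $99\%$ thus takes a number of samples that stays bounded as $p$ grows. When $(k-1)t\le1$, we have $J=-\log(1-t^2/2)$, which does not depend on the degree. The leading constant $2/J$ is asymptotic to $4/\beta^2$ as $\beta\to0$, and to $e^{4(k-1)\beta}$ as $\beta\to\infty$.

Some restriction such as (R) is necessary.

**Proposition 2.** *Let $k=3$, $t=1/2$ and $\epsilon>0$. Then $\mathrm{opt}(n,p)\to0$ for $n\le(1-\epsilon)\log p/\log(16/15)$, and $1/\log(16/15)>2/J$.*

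### 3.3 Lower Bound for L0-L2 Constrained LR and ISE

**Theorem 2.** *For all $k\ge3$ and $\beta>0$ there is $R(k,\beta)>1$, tending to $2$ as $\beta\to0$, with the following property. Fix $\epsilon>0$ and let $n\le(R-\epsilon)n^*$. W.h.p. there is a node at which, for both losses (1) and every $\lambda$, the problem constrained by (2) has a global minimizer whose support is not the true neighborhood.*

Under (R), there is therefore a range of order $\log p$ sample sizes in which (3) succeeds and the nodewise problems do not identify the graph. This holds even if they are solved exactly with the true degree.

## 4 Further Work

We have not computed $C_0$. For $k\ge4$ the parameters outside (R) form a bounded set, where we prove only the lower bound. The same is true for $k=3$ and $\beta>1/C_0$. Unequal couplings and lattices, both used in the experiments of Dedieu et al., are not covered.

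## A Statistical analysis

Constants $c,C>0$ may change from line to line. Unless called absolute, they may depend on $k$, $\beta$ and other fixed parameters.

### A.1 Statistical analysis for the joint estimator

Let $P(x,x')\propto e^{\beta xx'+h(x+x')}$ be a law on two spins. Write $\mu$ for its marginal, $\theta\in(0,1)$ for its correlation coefficient, and $q=P(1,-1)$. Then $\mu(x)\propto e^{kg(h)x}$ and $D=q(e^{2\beta}-1)$. Set
$$K(x,x')=\sqrt{\frac{P(x,x')}{\mu(x)\mu(x')}}\ \propto\ \exp\Big(\frac\beta2xx'-\frac{g(h)}2(x+x')\Big).$$
We write $K^2$ for the entrywise square and $K^{(m)}$ for the $m$th power as an operator on $L^2(\mu)$. The eigenvalues $\sigma_1>\sigma_2>0$ of this operator are those of the matrix $(\sqrt{P(x,x')})$. Hence
$$\sigma_1^2+\sigma_2^2=1,\qquad\sigma_1\sigma_2=D,\qquad\sigma_1^4+\sigma_2^4=B.$$
In particular, $I=-\log\sigma_1^2$ satisfies $I>J/2$ and $I\ge D^2$.

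If $h>0$ and $\sum_vz_v<0$, put $y=-z$. Otherwise put $y=z$. This leaves all products $z_uz_v$ unchanged.

Identify a vertex set $U$ with its induced subgraph, and define
$$\mu_U(y)=\frac1{\zeta_U}\prod_{v\in U}\mu(y_v)\prod_{uv\in E(U)}K^2(y_u,y_v).$$
This is the Ising model on $U$ with a field $g(h)$ for each edge leaving $U$. Its components are independent. On a tree component it is a Markov chain with edge law $P$. If every component has at most one cycle, then $\zeta_U=\prod_{\text{cycles }\mathcal C}(1+\theta^{|\mathcal C|})$.

Let $r=\lceil\sqrt{\log p}\rceil$ and $\rho=(\log p)^{3/4}$. A cycle is *short* if its length is at most $\rho$. Balls of radius $\rho$ contain $p^{o(1)}$ vertices.

**Lemma 1.** *There is a set of graphs of probability $1-o(1)$ on which the following hold uniformly.*

*(a) Every set of at most $\rho$ vertices spans no more edges than vertices. At most $p^{o(1)}$ vertices are within distance $\rho$ of a short cycle.*

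*(b) For fixed $s$, every set $S$ of at most $s$ vertices lies in a set $U$ of at most $s(2r+3)$ vertices, each component of which meets $S$, such that*
$$P_G(y_S=\cdot)=(1+O(e^{-cr}))\,\mu_U(y_S=\cdot).$$

In the other lemmas we condition on such a graph. For $n=O(\log p)$ we have $ne^{-cr}\to0$. Probabilities involving the $n$ samples on $S$ can then be computed under $\mu_U$, up to a factor $1+o(1)$.

A *trail* of length $\ell\ge1$ is a walk $v_0,\dots,v_{2\ell}$ in the complete graph with distinct edges, such that $v_iv_{i+1}$ is *old* (in $G$) for even $i$ and *new* (not in $G$) for odd $i$. For one sample, set
$$X=\sum_{uv\text{ new}}\log K(y_u,y_v)-\sum_{uv\text{ old}}\log K(y_u,y_v).$$
The *gain* of the trail is the sum of $X$ over the samples. For a closed trail the one-spin terms cancel, and the gain is $\frac\beta2(\sum_{\rm new}\hat S_{uv}-\sum_{\rm old}\hat S_{uv})$.

The *anchors* are $v_0,v_2,\dots,v_{2\ell}$, counted by position. An anchor is a *defect* if it lies within $G$-distance $\rho$ of an earlier anchor or of a short cycle.

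A *far switch* is a closed trail of length two, identified with its edge set, whose old edges are more than $\rho/2$ away from each other and from all short cycles. There are $(1+o(1))k^2p^2/4$ far switches.

**Lemma 2.** *Assume (R). Consider a trail of fixed length $\ell$ with at most two defects, and let $U$ be given by Lemma 1 for its vertices. Then $\mu_U[e^X]\le e^{-I(\ell-1/2)}$.*

**Lemma 3.** *Assume (R) and $n\ge n^*-o(\log p)$. W.h.p. every closed trail with nonnegative gain is a far switch.*

Let $N_0$ and $N_+$ count the far switches with zero and positive gain. Put
$$\varsigma=\frac{4q^2e^{2\beta}}B,\qquad\lambda_0=\frac{k^2p^2}4\frac{B^n}{\sqrt{2\pi n\varsigma}},\qquad\lambda_+=\frac{\lambda_0}{e^{2\beta}-1}.$$
Since $D=2qe^\beta\sinh\beta$, we have $\Lambda=\lambda_0/2+\lambda_+$.

**Lemma 4.** *Let $n=n^*+O(1)$, and pass to a subsequence on which $\lambda_0$ converges. Then $(N_0,N_+)$ converges in law to independent Poisson variables with means $\lim\lambda_0$ and $\lim\lambda_+$. W.h.p. the old edges of the counted switches are pairwise more than $\rho/2$ apart.*

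### A.2 Preliminary results

We use the configuration model, a uniform pairing of $kp$ half-edges. It is simple with probability bounded away from zero, and is then uniform over $k$-regular graphs (Wormald 1999).

For a symmetric law $Q$ on two spins with marginal $Q_1$, let
$$\Psi(Q)=\frac k2\big(\beta Q[xx']+H(Q)\big)-(k-1)H(Q_1),$$
where $H$ denotes entropy. Ruozzi (2012, Corollary 4.2) shows that the partition function of a ferromagnetic binary model is at least its Bethe approximation. In particular, every simple $k$-regular graph satisfies
$$Z_G\ge e^{p\Psi(P)}.\tag{4}$$

Consider a rooted tree of depth $r$ in which each non-leaf has $k-1$ children. Fix the root spin and generate the others with the kernel $P(\cdot\mid\cdot)$. Define *fields* by $m_v=y_v\cdot\infty$ at the leaves and $m_v=\sum_{u\text{ child of }v}g(m_u)$ elsewhere. Note that $|g|\le\beta$ and $0\le g'\le t$. The next estimate is of the type proved by Martinelli, Sinclair and Weitz (2004).

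**Lemma 5.** *For large $r$, $\mathbb P(|m_{\rm root}-h|>e^{-cr})\le\exp(-e^{cr})$.*

**Proof.** *Case $h>0$.* Let $F=(k-1)g$. If the root spin has law proportional to $e^{hx}$, the chain is the Ising model with field $h$ at the leaves only. Then $\tanh m_{\rm root}$ is the conditional mean of the root given the leaves, so its mean is $\tanh h$. At depth $i$ we also have $m_{\rm root}\le F^{\circ i}(\infty)\downarrow h$. Thus $m_{\rm root}\to h$ in probability, and the same holds given either root spin.

Strict concavity on $(0,\infty)$ gives $F'(h)<1$. Choose $\delta>0$ and $\chi<1$ with $F'\le\chi$ on $[h-\delta,h+\delta]$. Call $v$ bad if $|m_v-h|>\delta$.

Suppose at most one descendant $j$ levels below $v$ is bad. Comparing with the recursion in which its field is replaced by $h$ gives
$$|m_v-h|\le\chi^j\delta+2\beta t^{j-1},$$
which is at most $\delta$ for a suitable fixed $j$.

Let $b_i$ be the probability that a vertex of height $i$ is bad, maximized over its spin. Subtrees are independent given their root spins, so $b_{i+j}\le k^{2j}b_i^2$. Since $b_i\to0$, we get $b_i\le\exp(-e^{ci})$ for large $i$. By a union bound, no vertex of height $\lceil r/2\rceil$ is bad, except with the required probability. In that case $|m_{\rm root}-h|\le\chi^{\lfloor r/2\rfloor}\delta$.

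*Case $h=0$.* Generate the chain by keeping each edge with probability $t$ and giving the clusters independent uniform signs. By symmetry, the root spin may be taken uniform too.

The number $L_{\mathcal K}$ of leaves in a cluster $\mathcal K$ is a generation size of a branching process started at its top vertex. The offspring generating function at $1+x$ is $(1+tx)^{k-1}\le1+x+x^2$ for $0\le x\le1$. Iterating at most $r$ times from $x=1/(4r)$ keeps $x\le1/(2r)$. Hence $\mathbb E(1+\frac1{4r})^{L_{\mathcal K}}\le2$. A union bound over top vertices gives $\max L_{\mathcal K}\le t^{-r/2}$, except with probability $\exp(-e^{cr})$.

Given the clusters, $m_{\rm root}$ is an odd function of the signs. Flipping $\mathcal K$ changes it by at most $2\beta t^{r-1}L_{\mathcal K}$. Since $\sum L_{\mathcal K}=(k-1)^r\le t^{-r}$, the squares of these bounds sum to $O(t^{r/2})$. McDiarmid's inequality at level $t^{r/8}$ finishes the proof. ∎

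### A.3 Proof of Lemma 1

Montanari, Mossel and Sly (2012) identify the local limit around a typical vertex, and Gheissari and Sinclair (2021) obtain uniform estimates at sufficiently low temperature. We need uniformity at every temperature. We use planting, as Galanis, Goldberg and Smolarova (2024) do for the Potts model.

For (a), let $j\le\rho$. The expected number of $j$-sets spanning at least $j+1$ edges is at most
$$\binom pj\binom{(kj)^2}{j+1}(kp-2j-2)^{-j-1}\le C^j/p.$$
Similarly, the expected number of $j$-cycles is at most $C^j$. Markov's inequality gives (a).

**Step 1: maximizers of $\Psi$.** Among laws with magnetization $M$, the unique maximizer is proportional to $e^{\beta xx'+a(x+x')}$, where $\operatorname{artanh}M=a+g(a)$. Along this curve,
$$\frac{d\Psi}{dM}=-ka+(k-1)\operatorname{artanh}M=(k-1)g(a)-a.$$
So the only maximizers are $P$ and its spin reversal. Since $\Psi$ is analytic near them, Łojasiewicz's inequality and compactness give a constant $A$ such that $\Psi(P)-\Psi(Q)\ge c\,d(Q)^A$. Here $d(Q)$ is the distance to the set of maximizers.

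**Step 2: planting.** Let $\mathbb P_Q$ be uniform over the pairs (pairing, $z$) whose empirical law of spins on oriented edges is $Q$. By Stirling's formula, these pairs contribute $p^{O(1)}e^{p\Psi(Q)}$ to the expected partition function. By (4), every event $\mathcal A$ concerning $G$ and one sample satisfies
$$\mathbb P(\mathcal A)\le p^{O(1)}\sum_Qe^{p(\Psi(Q)-\Psi(P))}\,\mathbb P_Q(\mathcal A).\tag{5}$$
There are polynomially many $Q$. Those with $d(Q)>p^{-1/(2A)}$ contribute $p^{-\omega(1)}$.

For the other $Q$, condition on $z$. Choose a vertex and one of its half-edges, and explore to depth $r$ through the other $k-1$ half-edges. Only $p^{o(1)}$ edges are exposed. At each step, the $y$-spin of the partner therefore has conditional law $(1+O(p^{-c}))P(\cdot\mid\cdot)$. The probability of finding a tree with any given spin pattern is thus at most twice its probability in Lemma 5.

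Call $z$ *regular* if every such exploration that yields a tree has root field, computed from $y$, within $e^{-cr}$ of $h$. Lemma 5, a union bound and (5) show that $z$ is irregular with probability $p^{-\omega(1)}$. So w.h.p. $G$ satisfies $P_G(z\text{ irregular})\le1/p$. Together with (a), this defines our set of graphs.

**Step 3: construction of $U$.** Start with $U=S$. Consider the non-backtracking walks of lengths $1$ to $r+1$ whose first edge leaves $U$. If one returns to $U$, add its vertices up to the first return. Otherwise, if two have the same endpoint, add the vertices of both.

Each operation adds at most $2r+2$ vertices and increases $|E(U)|-|U|$ by at least one. This quantity starts at $-s$ or more, and by (a) it never exceeds zero. So the process stops after at most $s$ operations. At that point the edges leaving $U$ lead to disjoint trees of depth $r$, whose leaves separate them from the rest of the graph.

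Given the leaf spins, $z_U$ is an Ising model with a field $g(m_{\rm root})$ from each tree. Suppose all root fields, computed from $z$, are within $e^{-cr}$ of $\tau h$ for a common sign $\tau$. Take $\tau=1$ if $h=0$. This event and $\tau$ depend only on the leaves. On it, the conditional law of $\tau z_U$ is $(1+O(|U|e^{-cr}))\mu_U$.

For regular $z$ the event holds and $\tau z=y$. Hence the law of $y_U$ is within $O(e^{-cr})$ of $\mu_U$ in total variation, after decreasing $c$. All local fields under $\mu_U$ are at most $k\beta$ in absolute value, so each configuration on $S$ has probability bounded below. This gives the relative error in (b). ∎

### A.4 Proof of Lemma 2

**Step 1: reduction to a bounded structure.** Components of $U$ have fewer than $\rho$ vertices and at most one cycle. Within a component, every anchor after the first is a defect. If the component has a cycle, the first is a defect too.

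Call a component *plain* if it is a tree with exactly one anchor. Let $U_0$ be the union of the others. It has at most two components and four anchors. Since $v_{2j+1}$ is adjacent to $v_{2j}$, it contains at most eight positions of the trail.

Write $\mathbb E_\mu$ for expectation over independent $\mu$-spins. As $\mathbb E_\mu K^2(x,\cdot)=1$, a leaf that is off the trail can be integrated out. Therefore
$$\zeta_U\,\mu_U[e^X]=\mathbb E_\mu\Big[\prod_{\text{trail}}K\prod_{E(U_0)\setminus\text{trail}}K^2\Big].\tag{6}$$
Remove such leaves from $U_0$ repeatedly as well. Its remaining $K^2$-edges form an absolutely bounded number of paths, possibly closed, whose interior vertices have degree two and are off the trail.

The positions in $U_0$ cut the trail into at most nine stretches, whose interior vertices appear nowhere else in (6). A stretch with $m$ edges contributes
$$K^{(m)}=\sigma_1^mf_1\otimes f_1+\sigma_2^mf_2\otimes f_2,$$
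where $f_1>0$ and $f_2$ are orthonormal eigenfunctions.

The two entries of the top eigenvector of $(\sqrt{P(x,x')})$ have ratio at most $q^{-1/2}$, so $|f_2/f_1|\le q^{-1/2}$. Also $\sigma_2/\sigma_1\le2D$. When $D^4/q$ is small, as it will be below, it follows that for $m\ge4$,
$$K^{(m)}\le(1+O(D^4/q))\,\sigma_1^{m-4}K^{(4)}\tag{7}$$
entrywise, with an absolute constant. Use (7) to shorten each longer stretch to four edges. The result is a simple graph $\Gamma$ with $N\le36$ edges of type $K$.

**Step 2: expansion.** We expand as in the loop series of Chertkov and Chernyak (2006). Let $\xi=\mathbf 1\{y=-1\}-\mu(-1)$ and $V=\mathbb E_\mu\xi^2$. The covariance of $\xi$ and $\xi'$ under $P$ is $q^2(e^{4\beta}-1)=V-q$. Consequently,
$$K^2=1+\gamma\xi\xi',\qquad\gamma=\theta/V\le e^{4\beta}-1.$$
Write $K=a_0+a_1(\xi+\xi')+a_2\xi\xi'$. We have
$$K=1+\tfrac12\gamma\xi\xi'-\tfrac12(K-1)^2,\qquad|K-1|\le\min\big(|K^2-1|,|K^2-1|^{1/2}\big).$$
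Together with $\mathbb E_\mu|\xi|=2V$ and $a_0=\langle1,K1\rangle$, these give
$$0<a_0\le\sigma_1,\qquad|a_1|\le V\min(\gamma^2,\gamma),\qquad|a_2|\le4\min(\gamma,\sqrt\gamma).$$

Expand the product over $\Gamma$. A term vanishes if some $\xi_v$ appears to the first power. Each path of $K^2$-edges is thus used entirely or not at all, and the number of nonzero terms is absolutely bounded.

The constant term and the terms consisting of just one cycle of $K^2$-edges sum to at most $\sigma_1^N\zeta_U$. Consider any other nonzero term. Suppose it involves $m$ vertices, $e_2$ edges with coefficient $\gamma$, $e_1$ edges with coefficient $a_2$, and $j$ linear factors. Its absolute value is at most
$$V^m\gamma^{e_2}|a_2|^{e_1}|a_1|^j.\tag{8}$$
Shortening a longer path of $K^2$-edges to three edges only removes factors $\gamma V=\theta\le1$ from the term. We may therefore take all exponents in (8) to be absolutely bounded. If $j\le1$, the selected edges form a nonempty graph with at most one leaf, so they contain a cycle.

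It now suffices to bound (8) and $D^4/q$ by $\epsilon_0D^2$, for a small absolute $\epsilon_0$. Indeed, $\sigma_1^2\ge1/2$ and $\zeta_U\ge1$ then give
$$\mu_U[e^X]\le\sigma_1^{2\ell}(1+D^2/2)\le e^{-I(\ell-1/2)}.$$

**Step 3: large $k$ or small $\beta$.** Write $a\lesssim b$ for $|a|\le Ce^{C\beta}b$ with $C$ absolute. Then $V\lesssim q$, $\gamma\lesssim\beta$, $a_2\lesssim\beta$ and $a_1\lesssim q\beta^2$.

If $j\le1$, the cycle gives $m\ge3$ and $e_1+e_2\ge3$, so (8) is $\lesssim(q\beta)^3$. If $j\ge2$, it is $\lesssim q(q\beta^2)^2\lesssim(q\beta)^3$. Also $D^4/q\lesssim(q\beta)^3$. Since $D\ge2q\beta$, we only need
$$Ce^{C\beta}q\beta\le\epsilon_0.\tag{9}$$
This holds for $\beta\le\beta_0$, with $\beta_0$ absolute.

For $\beta\ge\beta_0$, convexity gives $g(\beta)=\frac12\log\cosh2\beta\ge c_1\beta$, with $c_1$ absolute. If $(k-1)c_1\ge1$, then $h\ge\beta$, and so $h\ge(k-1)c_1\beta$. As $q\le e^{-2h}$, (9) holds for all $\beta\ge\beta_0$ once $k$ exceeds an absolute $k_0$.

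**Step 4: $4\le k\le k_0$ and large $\beta$.** Let $x=e^{-2\beta}\to0$. From $g(a)=\frac12\log\frac{\cosh(a+\beta)}{\cosh(a-\beta)}$ we get $h=(k-1)\beta+o(1)$. Hence $q,V\asymp x^k$ and $D\asymp x^{k-1}$. So $D^4/q=o(D^2)$, and (8) is $O(x^E)$ with
$$E=km-2e_2-e_1+(k-2)j.$$

At least $\ell-1$ anchors are not defects, and they lie in distinct tree components of $U$. Adding the $\ell$ new edges makes $U$ connected, with at most two independent cycles. Thus $e_1+e_2\le m+1$. Lemma 1(a) gives $e_2\le m$. There are three cases.

- If $m\ge4$, then $E\ge4k-9$.
- If $m=3$, then $e_1+e_2\le3$, and the case $e_2=3$, $j=0$ has been set aside. So $E\ge3k-5$.
- If $m\le2$, then $j\ge2$, so $E\ge3k-4$.

In every case $E\ge2k-1$, so (8) is $o(D^2)$. Only finitely many $k$ are involved, and one absolute $C_0$ covers all three parts of (R). ∎

### A.5 Proof of Lemma 3

Choose $\kappa>0$ with $2I/J>1+\kappa$, and an integer $L$ with $\kappa(L-\frac12)>\frac32$. A *window* is a trail that either has length at most $L$ and exactly two defects, or has length $L$ and at most one defect.

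There are at most $p^{\ell+1-d+o(1)}$ trails of length $\ell\le L$ with $d$ defects. By Lemmas 1 and 2 and Markov's inequality, a window of length $\ell$ has nonnegative gain with probability at most $p^{-(1+\kappa)(\ell-1/2)}$. The product of these bounds tends to zero if $d=2$ or $\ell=L$. So w.h.p. every window has negative gain.

Now take a closed trail of any length. Suppose that, from each starting anchor, some initial segment of one turn around the trail is a window. Move repeatedly from an anchor to the end of such a window. Eventually a position repeats, and the windows between its two occurrences go around the trail a whole number of times. Gains add, so the closed trail has negative gain.

Otherwise, from some starting anchor no initial segment is a window. Defects accumulate one at a time, so the trail has length $\ell<L$, and its only defect is $v_{2\ell}=v_0$. Its old edges lie in distinct tree components of $U$, which gives
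$$\mu_U[e^X]=\operatorname{tr}K^{(2\ell)}=\sigma_1^{2\ell}+\sigma_2^{2\ell}.$$
For $\ell\ge3$ this is strictly less than $B^{\ell/2}$. There are $O(p^\ell)$ such trails, and $B^{n\ell/2}\le p^{-\ell+o(1)}$. So w.h.p. all those with $3\le\ell<L$ have negative gain. Length one is impossible, and those of length two are far switches. ∎

### A.6 Proof of Lemma 4

**One switch.** Write $y_0,\dots,y_3$ for the spins along a far switch. Under $\mu_U$ they have law $P\otimes P$, and
$$X=\tfrac\beta2(y_0-y_2)(y_3-y_1)\in\{0,\pm2\beta\},\qquad\mathbb Ee^X=B,\qquad\mathbb Ee^{2X}=1.\tag{10}$$
The tilted law $\nu=B^{-1}e^X(P\otimes P)$ has a factor $K$ on each edge of the four-cycle, so it has the symmetries of that cycle. In particular, $X$ is symmetric under $\nu$, and $\nu(X\ne0)=\varsigma$. The local limit theorem gives, uniformly in $j$,
$$\mathbb P(\text{gain}=2\beta j)=\frac{B^ne^{-2\beta j}}{\sqrt{2\pi n\varsigma}}\Big(e^{-j^2/(2n\varsigma)}+o(1)\Big).\tag{11}$$
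Hence $\mathbb EN_0\sim\lambda_0$ and $\mathbb EN_+\sim\lambda_+$.

**Truncation.** Let $\nu_1$ be the law of either old edge under $\nu$. We have $\mathrm{KL}(\nu\|P\otimes P)=J$, and the two old edges are dependent under $\nu$. Thus
$$H_1:=\mathrm{KL}(\nu_1\|P)<J/2.\tag{12}$$
For an old edge $e$, put $\psi(y_e)=\mathbb E[e^X\mid y_e]=B\nu_1(y_e)/P(y_e)$. Then $\nu[\log\psi]=H_1-J<-J/2$.

For a small fixed $\delta>0$, call the switch *active* if its gain is nonnegative and both old edges satisfy
$$\prod_i\psi(y_e^{(i)})\le e^{-n(J/2+\delta)}.$$
By Hoeffding's inequality under $\nu$, a switch has nonnegative gain without being active with probability $O(B^ne^{-cn})=o(p^{-2})$. We may therefore count active switches only. Moreover, given all samples on one old edge, Markov's inequality gives
$$\mathbb P(\text{active}\mid y_e^{(1)},\dots,y_e^{(n)})\le e^{-n(J/2+\delta)}\le p^{-1-c}.\tag{13}$$

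**Several switches.** Fix $m$ and take an ordered $m$-tuple of distinct far switches. The set $U$ for its vertices is a forest. Form a multigraph whose nodes are the components of $U$, with one link for each switch joining the components of its two old edges. It has no loops. Call the tuple *generic* if this multigraph is a perfect matching.

At most $p^{i+o(1)}$ tuples give $i$ nodes, so all but a vanishing fraction are generic. For generic tuples the switches are independent under $\mu_U$.

For any tuple, distinct connected pieces of the multigraph are independent. We bound the probability that all switches in a piece are active.

- A single link has probability at most $B^n=p^{-2+o(1)}$.
- A piece with $i\ge3$ nodes has probability at most $p^{-i-c}$. Reveal its nodes along a spanning tree, using $B^n$ for the first link and (13) for the others.
- A piece with two nodes and several links has probability at most $p^{-2-c}$. Two distinct switches give distinct functions $X,X'$ of at most eight spins, so
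$$\mathbb Ee^{(X+X')/2}=B-\tfrac12\mathbb E\big(e^{X/2}-e^{X'/2}\big)^2\le B-c,$$
and Markov's inequality applies.

Non-generic tuples therefore contribute $o(1)$ to each factorial moment. The joint factorial moments converge to those of the stated Poisson variables, which proves convergence in law.

Finally, consider pairs of switches having two old edges within distance $\rho/2$. They are non-generic or form a vanishing fraction of the generic pairs. So w.h.p. no such pair has both switches active. ∎

### A.7 Proof of Theorem 1

By passing to subsequences, we may assume that $n-n^*\to\pm\infty$, or that $n-n^*$ is bounded and $\lambda_0$ converges.

For any $k$-regular $H$, each vertex has equally many old and new edges in $H\triangle G$. Pairing them decomposes $H\triangle G$ into edge-disjoint closed trails. Their gains sum to $\beta/2$ times the change in the objective (3).

**Bounded $n-n^*$: the estimator.** Work on the events of Lemmas 3 and 4. Let $\mathcal H$ be the set of maximizers of (3) before tie-breaking. If $N_+\ge1$, then $G\notin\mathcal H$. If $N_+=0$, then $\mathcal H$ consists of the $2^{N_0}$ graphs obtained by applying subsets of the zero-gain switches.

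These switches are disjoint. Their tie-breaking perturbations are independent and symmetric, and each vanishes with probability at most $1/p$. Therefore
$$\mathbb P(\hat G=G)=\mathbb E\big[2^{-N_0}\mathbf 1\{N_+=0\}\big]+o(1)=e^{-\lambda_0/2-\lambda_+}+o(1)=e^{-\Lambda}+o(1).$$

**Bounded $n-n^*$: optimality.** The prior is uniform, so a maximum likelihood estimator $\tilde G$ attains $\mathrm{opt}(n,p)$. Let $H$ arise from boundedly many far switches whose old edges are pairwise more than $\rho/2$ apart. By Lemma 1 and (10),
$$\frac{Z_H}{Z_G}=\mathbb E_G\prod_{\text{switches}}e^{2X}=1+O(e^{-cr}).$$
The likelihood ratio of $H$ to $G$ is thus $(1+o(1))\exp(2\times\text{total gain})$. In particular, for large $p$, $\tilde G\ne G$ whenever $N_+\ge1$. This gives, without using (R),
$$\mathrm{opt}(n,p)\le e^{-\lambda_+}+o(1).\tag{14}$$

Now assume (R), fix $j$, and let $\Pi$ be the posterior. On the events of Lemmas 3 and 4, if $N_+=0$ and $N_0=j$, then $|\mathcal H|=2^j$ and $\Pi(G)\le(2^{-j}+o(1))\Pi(\mathcal H)$. Both $\tilde G$ and $\mathcal H$ are functions of the samples. Conditioning on the samples, the probability that this case occurs and $\tilde G=G$ is at most
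$$(2^{-j}+o(1))\,\mathbb E\big[\Pi(\mathcal H)\mathbf 1\{|\mathcal H|=2^j\}\big].$$
The expectation equals $\mathbb P(G\in\mathcal H,\ |\mathcal H|=2^j)=\mathbb P(N_+=0,\ N_0=j)+o(1)$. Summing over $j$ and using tightness of $N_0$ gives $\mathrm{opt}(n,p)\le e^{-\Lambda}+o(1)$.

**The case $n-n^*\to-\infty$.** Here $\Lambda\to\infty$. Since $\mathrm{opt}$ is nondecreasing in $n$, we may apply (14) at $\lfloor n^*\rfloor-x$ for any fixed integer $x$. Letting $x\to\infty$ gives $\mathrm{opt}(n,p)\to0$ for all $k\ge3$ and $\beta>0$.

**The case $n-n^*\to+\infty$.** Here $\Lambda\to0$, and by Lemma 3 only far switches matter. If $n\le2n^*$, then (11) gives $\mathbb E(N_0+N_+)=O(\Lambda)$. If $n>2n^*$, Markov's inequality gives $\mathbb E(N_0+N_+)=O(p^2(B+o(1))^n)$. Both bounds tend to zero, so w.h.p. $G$ is the unique maximizer. ∎

### A.8 Proof of Theorem 2

Let $\nu'$ be the law of $(y_0,y_1,y_3)$ under $\nu$, and put $H_2=\mathrm{KL}(\nu'\|P\otimes\mu)$. The conditional law of $y_2$ depends on $y_1$ under $\nu$, but not under $P\otimes P$. So $H_2<J$ by the chain rule. With (12), this gives
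$$R:=\frac J{\max(2H_1,H_2)}>1.$$
As $\beta\to0$, the densities of $\nu'$ and $P\otimes\mu$ relative to the uniform law are $1+\frac\beta2(y_0y_1+y_0y_3)+O(\beta^2)$ and $1+\beta y_0y_1+O(\beta^2)$. Thus $H_1\sim\beta^2/8$ and $H_2\sim\beta^2/4$. Since $J\sim\beta^2/2$, we get $R\to2$.

The hypothesis on $n$ implies $nH_1\le(1-c)\log p$ and $nH_2\le(2-c)\log p$.

Choose two families of $M=p^{1-o(1)}$ vertices each, all more than $\rho$ away from one another and from short cycles. For $u$ in the first family, fix a neighbor $u'$. For $v$ in the second, consider the following target law. The triple $(y_u,y_{u'},y_v)$ has law $\nu'$, and the other neighbors of $u$ are drawn independently from $P(\cdot\mid y_u)$.

This law is invariant under exchanging $u'$ and $v$. Round it, with error $O(1/n)$, to an empirical law on $n$ samples with the same invariance. Let $A_{uv}$ be the event that the samples on these vertices have exactly this empirical law.

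Under the local laws of Lemma 1, the stars of the first family and the vertices of the second are independent. By Stirling's formula, $A_{uv}$ has probability $\alpha=e^{-nH_2}p^{o(1)}$. The star of $u$ has the required marginal empirical law with probability $\alpha_1=e^{-nH_1}p^{o(1)}$. By symmetry and data processing, the corresponding probability for $v$ is $\alpha_2\ge e^{-nH_1}p^{o(1)}$.

Two events sharing $u$ have joint probability $\alpha^2/\alpha_1$, and two sharing $v$ have joint probability $\alpha^2/\alpha_2$. So the number $Y$ of events that occur satisfies
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le o(1)+O\Big(\frac1{M^2\alpha}+\frac1{M\alpha_1}+\frac1{M\alpha_2}\Big)\to0.$$
Thus w.h.p. some $A_{uv}$ occurs.

At node $u$, both losses depend only on the empirical law of the vector of products $(y_uy_{v'})_{v'\ne u}$. Suppose a minimizer has the true neighborhood as its support. Moving its coefficient from $u'$ to $v$ preserves the loss and both norms in (2). This gives a minimizer with the wrong support. ∎

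### A.9 Proofs of Propositions 1 and 2

**Proposition 1.** Suppose $u$ and $v$ are more than $\rho$ away from short cycles. Lemma 1 gives
$$\mathbb E_Gz_uz_v=\bar m^2+(1-\bar m^2)\theta^d+O(e^{-cr}),$$
where $\bar m$ is the mean of $\mu$ and $d\le\infty$ is their distance in $U$. This applies to all but a $p^{-1+o(1)}$ fraction of the edges of any regular graph. Put $T=\bar m^2+(1-\bar m^2)\theta$.

By Hoeffding's inequality, w.h.p. every $T_j$ is within $m^{-1/3}$ of its mean given $G$ and the original samples. For $j<k$ this gives $T_j\le T+o(m^{-1/4})$. For $j>k$, at least a fraction $1/(k+1)$ of the edges are false, so $T_j\le T-c$. If $\hat G=G$, then $T_k=T+o(m^{-1/4})$, and the penalized score selects $k$. ∎

**Proposition 2.** Here $h=0$ and $J=\log(8/7)$. The stated inequality follows from $(16/15)^2<8/7$.

Choose $p^{1-o(1)}$ paths with vertices labeled $0,1,2,3$, more than $\rho$ away from one another and from short cycles. On one path, replace the edges $01$ and $23$ by $02$ and $13$. Then $X=\frac\beta2(y_0-y_3)(y_2-y_1)$.

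Exchanging $y_1$ and $y_2$ exchanges the old and new paths. So under $\mu_U$ we have $\mathbb Ee^{2X}=1$, and $X$ is symmetric after tilting by $e^X$. Conditioning on whether $y_1=y_2$ gives
$$\mathbb Ee^X=\frac{1+t}2+\frac{1-t}2(1-t^2)=\frac{15}{16}.$$
As in (11), each path has positive gain with probability $(15/16)^np^{o(1)}\ge p^{-1+\epsilon-o(1)}$. By Lemma 1 these events are pairwise independent up to a factor $1+o(1)$, so w.h.p. one of them occurs. As in the proof of (14), the modified graph then has larger likelihood than $G$, and the optimal estimator fails. ∎
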